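# SPARSE HERMITE LINKS OF ARBITRARY DEGREE: ESTIMATION AND VARIABLE SELECTION FOR GAUSSIAN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

This paper studies index models whose unknown link combines at most $r$ Hermite polynomials of unknown and unrestricted degrees. The $d$ regressors are standard Gaussian and the errors are independent of them. We show that the number of terms can replace the degree in the cost of finding the index. A spectral estimator without tuning parameters has error of order $\Gamma\sqrt{d/n}$, where $\Gamma$ is an explicit function of $r$ and of a signal-to-noise ratio measured on a fixed interval. If the index has $s$ nonzero entries that are not too small and $\Gamma^2s^2\log(dn)=o(n)$, a procedure running in nearly linear time selects them consistently. For bounded $\Gamma$ it is also root-$n$ asymptotically normal. Under a nondegeneracy condition, the degree-free rate extends to several orthonormal indices. The proofs rest on a new approximation inequality for sparse Hermite series. For statistical query algorithms, we show that exponential dependence on $r$ is unavoidable, and that predicting the response has a cost that grows with the degree.

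## 1. INTRODUCTION

A single index model reduces a regression on many variables to a direction and a function of one variable. Classical estimators, such as that of Ichimura (1993), rely on the smoothness of this link function. Dong and Tu (2024) brought a different restriction to the model. Adapting the function sparsity of Belloni, Chernozhukov, and Wang (2014), they let the link have few nonzero coefficients in a Hermite dictionary whose size may be exponential in a power of $n$. They then linearize the model, as in Dong, Gao, and Peng (2015), and apply penalized least squares.

However, a large dictionary is useful only if its distant entries may be active, and linearization leaves little room for this. With $s$ relevant regressors, one active term of degree $k$ produces $\binom{k+s-1}{s-1}$ nonzero linear coefficients. Theorem B.1 of Dong and Tu (2024) needs the square of their number to be $o(n)$ for asymptotic normality. The regression also has a column for every multivariate Hermite polynomial up to the largest degree in the dictionary. A basic question about function sparsity is thus left open: does it make the model tractable whatever the active degrees are?

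There are reasons to expect a negative answer. The Hermite polynomial of degree $k$ oscillates at frequency about $\sqrt k$, so smoothing methods deteriorate as $k$ grows. It is orthogonal to all polynomials of lower degree, so methods based on correlations with the response need of the order of $d^{k/2}$ observations (Damian, Lee, and Soltanolkotabi, 2022). Moreover, the answer is negative for the trigonometric dictionary, where a single cosine of high frequency is already computationally hard (Song et al., 2017; Song, Zadik, and Bruna, 2021).

This paper shows that for the Hermite dictionary and Gaussian regressors the answer is positive, as far as the index is concerned. A series with $r$ terms cannot stay bounded for long. Whatever its degrees and coefficients, it doubles its size within a distance $O(r\log r)$ of the origin, on a set whose measure is bounded below in terms of $r$ alone. Extreme responses therefore reveal the index direction even when the sample cannot resolve a single oscillation of the link.

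The closest earlier result is due to Chen and Meka (2020). They learn polynomials of a few Gaussian indices from a number of noiseless observations nearly linear in $d$, starting from principal components of the observations with large responses. Their constant depends on the degree and comes from a compactness argument. For a fixed link, the scope of such methods is now well understood (Mondelli and Montanari, 2019; Damian et al., 2024; Lee et al., 2024; Damian, Lee, and Bruna, 2025), and Chen et al. (2026) treat sparse indices. In particular, every fixed polynomial link leaves a signal in the first two conditional moments of the regressors. These results do not bound that signal uniformly in the degree. Andoni et al. (2014) exploit sparsity of a polynomial in known coordinates, also at a cost that depends on the degree. On the analytic side, the inequalities of Beauchard, Jaming, and Pravda-Starov (2021) for Hermite sums depend on the largest degree. Inequalities that count only terms are classical for exponential sums (Nazarov, 1994; Borwein and Erdélyi, 1995), and we build on them.

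We make four contributions. First, we prove an approximation inequality for Hermite series in which the number of terms takes the place of smoothness. It implies an explicit lower bound on a second-moment signal, valid for all degrees and every error distribution. To our knowledge, this is the first such bound that is free of the degree.

Second, we obtain polynomial-time estimation of the index at rate $\sqrt{d/n}$. For sufficiently sparse indices whose nonzero entries are not too small, we also obtain selection consistency and asymptotic normality. The degrees may grow with $n$ at any speed, and no dictionary is ever formed. The estimators combine known devices, and the new element is their uniform validity.

Third, we mark the limits of function sparsity within the statistical query model. The dependence on $r$ must be exponential. For prediction, $O(dK)$ observations suffice when the largest degree is $K$ and both $r$ and the noise-to-signal ratio are bounded. A lower bound matches the factor $K$ up to a logarithm.

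Fourth, we extend the degree-free rate to nondegenerate links of several orthonormal indices. The class includes polynomials of bounded degree, for which this gives subspace recovery with an explicit constant and arbitrary independent errors.

Section 2 describes the model and the estimators, and Section 3 gives their theory. Section 4 treats multiple indices, and Section 5 concludes. Proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. For a vector $\mathbf w$ and an index set $S$, $\mathbf w_S$ sets the entries outside $S$ to zero. For unit vectors, $\operatorname{dist}(\mathbf v,\mathbf w)=\min\{\|\mathbf v-\mathbf w\|,\|\mathbf v+\mathbf w\|\}$. $Z$ is a standard normal variable. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2. METHODOLOGY

### 2.1. The Model and Function Sparsity

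We observe
$$y_t=g(\mathbf x_t'\boldsymbol\theta_0)+\epsilon_t,\qquad t=1,\dots,n, \tag{2.1}$$
where $\mathbf x_t\in\mathbb R^d$ and $\|\boldsymbol\theta_0\|=1$. Let $h_k$ be the Hermite polynomial of degree $k$, orthonormal under the standard normal law. For $r\ge2$, let $\mathcal G_r$ be the class of functions
$$g=\sum_{k\in I}c_kh_k,\qquad 0\in I\subset\{0,1,2,\dots\},\quad |I|\le r. \tag{2.2}$$
The constant term is always counted, although $c_0$ may vanish. Both $I$ and the real coefficients are unknown and otherwise unrestricted. We write $g_D=\sum_{k\in I,\,k<D}c_kh_k$ for the truncated series. The class is closed under $z\mapsto-z$, so $\boldsymbol\theta_0$ is estimated up to sign.

### 2.2. Recovery of the Index Vector

Put $z=\mathbf x'\boldsymbol\theta_0$. For standard Gaussian regressors and independent errors, the part of $\mathbf x$ orthogonal to $\boldsymbol\theta_0$ is independent of $(z,y)$. Hence
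$$\mathbf S(u):=E[1\{y\le u\}(\mathbf x\mathbf x'-I_d)]=\lambda(u)\,\boldsymbol\theta_0\boldsymbol\theta_0',\qquad \lambda(u):=E[1\{y\le u\}(z^2-1)]. \tag{2.3}$$
Matrices of this kind go back to Li (1992) and to the cumulative slicing of Zhu, Zhu, and Feng (2010).

Let $\widehat{\mathbf S}(u)$ be the sample version of $\mathbf S(u)$, and let $\tilde u$ maximize $\|\widehat{\mathbf S}(u)\|$. Define $\widetilde{\boldsymbol\theta}$ as a leading eigenvector of $\widehat{\mathbf S}(\tilde u)$, meaning a unit eigenvector whose eigenvalue is largest in absolute value. This takes at most $n$ eigendecompositions and needs no initial value. Its success depends on the size of
$$\lambda_*:=\sup_u|\lambda(u)|.$$

### 2.3. Variable Selection and Prediction

Let $J=\{j:\theta_{0j}\neq0\}$ and $s=|J|$. When $d$ may exceed $n$, we use thresholded power iterations in the spirit of Yuan and Zhang (2013). They start from a single coordinate, as in Wu and Rebeschini (2021).

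Take four disjoint subsamples of size $n_1=\lfloor n/4\rfloor$, with matrices $\widehat{\mathbf S}_1(u),\dots,\widehat{\mathbf S}_4(u)$. Set $\kappa_n=C_1\sqrt{\log(dn)/n}$, where $C_1$ is a sufficiently large absolute constant.

**The Selection Procedure:**

- *Initial step.* Let $(\hat u,\hat\jmath)$ maximize $|[\widehat{\mathbf S}_1(u)]_{jj}|$, and let $\mathbf v_1$ be the $\hat\jmath$th coordinate vector.
- *Selection step.* For $l=2,3$, compute $\widehat{\mathbf S}_l(\hat u)\mathbf v_{l-1}$, set its entries of modulus at most $\kappa_n$ to zero, and normalize it to obtain $\mathbf v_l$. Let $\widehat J$ be the support of $\mathbf v_3$.
- *Refitting step.* Put $\mathbf w=(\widehat{\mathbf S}_4(\hat u)\mathbf v_3)_{\widehat J}$ and $\widehat{\boldsymbol\theta}=\mathbf w/\|\mathbf w\|$.

A zero vector is normalized arbitrarily. Only diagonals and matrix-vector products are used, so the cost is $O(nd+n\log n)$ arithmetic operations.

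For prediction, compute $\widetilde{\boldsymbol\theta}$ from one half of the sample and partition the line into cells of length $n^{-1/2}$. Let $\widehat f(\mathbf x)$ be the mean response of those observations in the other half for which $\mathbf x_t'\widetilde{\boldsymbol\theta}$ lies in the same cell as $\mathbf x'\widetilde{\boldsymbol\theta}$. Set it to zero if there are none.

## 3. ASYMPTOTIC THEORY

### 3.1. Assumptions

**Assumption 3.1.** The pairs $(\mathbf x_t,\epsilon_t)$ are independent copies of $(\mathbf x,\epsilon)$, where $\mathbf x\sim N(\mathbf 0,I_d)$ and $\epsilon$ is independent of $\mathbf x$. The number $\sigma>0$ satisfies $P(|\epsilon|>\sigma)\le1/8$.

**Assumption 3.2.** The link belongs to $\mathcal G_r$ and is not constant. Its range on $[-2,2]$ is denoted by $[a-b,a+b]$.

The Gaussian design and the independence of the errors are more restrictive than the corresponding conditions in Dong and Tu (2024). On the other hand, no moment of $\epsilon$ is needed, and $\sigma$ merely fixes its scale.

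The ratio $b/\sigma$ measures the signal where the data lie. The Hermite coefficients would not do this: for $g=h_k$, $b$ has order $k^{-1/4}$, because most of the $L^2$ norm comes from values of $|z|$ of order $\sqrt k$. Some dependence on $b/\sigma$ is necessary. By Lemma A.2(3), $g(Z)-a=O_P(b)$ for fixed $r$, so with normal errors a sample of given size approaches pure noise as $b/\sigma\to0$. Without noise, $\sigma$ is arbitrarily small and the scale of $g$ plays no role.

### 3.2. Asymptotic Properties

We start with the analytic result. Let $M_g(z_0)$ be the mean of $|g|$ over the interval with center $z_0$ and radius $1/(1+|z_0|)$.

**THEOREM 3.1.** *Let $g\in\mathcal G_r$ and $|z_0|=L\ge r$. For every integer $D$ with $0\le D\le L^2/300$,*
$$\sup_{|z|\le L/32}|g(z)-g_D(z)|\le L^{Cr}\,2^{-D}M_g(z_0). \tag{3.1}$$

Neither a derivative nor the degree of $g$ appears in (3.1). If a sparse series is moderate on one short distant interval, then it is uniformly close to a polynomial of degree $O(r\log L)$ on a long central interval. Such a polynomial must in turn grow if it varies near the origin. In both cases the series takes large values within reach of the data.

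To state the consequence, define
$$\Gamma=(r+\sigma/b)^{C_0r^2\log^2r},$$
where $C_0$ is a sufficiently large absolute constant.

**THEOREM 3.2.** *Let Assumptions 3.1 and 3.2 hold. Then $\lambda_*\ge1/\Gamma$, and for all $n$ and $d$,*
$$E\operatorname{dist}(\widetilde{\boldsymbol\theta},\boldsymbol\theta_0)\le C\,\Gamma\sqrt{d/n}.$$

For bounded $r$ and $\sigma/b$, this is the rate of linear regression, uniformly over all degrees. In the next theorem, $d$, $s$, the link, and the error distribution may all change with $n$.

**THEOREM 3.3.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $\Gamma^2s^2\log(dn)=o(n)$.*

1. *With probability tending to one, $\widehat J\subset J$ and $\operatorname{dist}(\mathbf v_3,\boldsymbol\theta_0)\le12\Gamma\kappa_n\sqrt s$.*
2. *If $\min_{j\in J}|\theta_{0j}|>6\Gamma\kappa_n$, then $P(\widehat J=J)\to1$.*
3. *Suppose, in addition to the condition of part 2, that $\Gamma$ is bounded. Let $\boldsymbol\gamma$ be a unit vector supported on $J$, with $1-(\boldsymbol\gamma'\boldsymbol\theta_0)^2$ bounded away from zero. With the sign convention $\widehat{\boldsymbol\theta}'\boldsymbol\theta_0\ge0$,*
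$$\sqrt{n_1}\,\widehat\sigma_n^{-1}\boldsymbol\gamma'(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}N(0,1),$$
*where, summing over the fourth subsample,*
$$\widehat\sigma_n^2=\frac{1-(\boldsymbol\gamma'\widehat{\boldsymbol\theta})^2}{n_1\|\mathbf w\|^2}\sum_t1\{y_t\le\hat u\}(\mathbf x_t'\mathbf v_3)^2 .$$

The factor $s^2$ is familiar from sparse phase retrieval (Cai, Li, and Ma, 2016), which is the case of a quadratic link. Up to the constant $\Gamma$, an unknown sparse link of any degree thus costs no more than a known quadratic one does there.

The degree returns when the aim is prediction. Let $\mathcal L(f)=E_{\mathbf x}\min\{1,|f(\mathbf x)-g(\mathbf x'\boldsymbol\theta_0)|/b\}$.

**THEOREM 3.4.** *In addition to Assumptions 3.1 and 3.2, suppose that $E\epsilon=0$, $E\epsilon^2\le\sigma^2$, and $g$ has degree at most $K$. For each $\eta\in(0,1)$ there is a constant $C_*$, depending only on $r$, $\sigma/b$, and $\eta$, such that $E\mathcal L(\widehat f)\le\eta$ whenever $n\ge C_*dK$.*

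### 3.3. Computational Lower Bounds

A statistical query algorithm with tolerance $\tau\le1$ (Kearns, 1998) adaptively chooses functions $q(\mathbf x,y)$ with values in $[-1,1]$. For each, it receives a number within $\tau$ of $Eq(\mathbf x,y)$. The quantity $\tau^{-2}$ plays the role of the sample size. We say that the algorithm *achieves* a goal if it does so with probability at least $2/3$, for every $\boldsymbol\theta_0$ and all admissible answers.

**THEOREM 3.5.** *Let $\mathbf x\sim N(\mathbf 0,I_d)$ with $d\ge C$, and let $\epsilon\sim N(0,1)$ be independent of $\mathbf x$. Each of the following goals requires at least $c\tau^2e^{cd}$ queries, even if the link is known.*

1. *Achieving $\operatorname{dist}(\widehat{\boldsymbol\theta},\boldsymbol\theta_0)<1/2$ with tolerance $\tau\ge e^{-cr}$, for a suitable $g\in\mathcal G_r$ with $b\ge1/2$, where $r\ge C$.*
2. *Achieving $\mathcal L(\widehat f)<1/30$ with tolerance $\tau\ge C\sqrt{(\log K)/K}$, for $g=h_K/h_K(0)$ with $K\ge C$ even. This link lies in $\mathcal G_2$ and has $1\le b\le3$.*

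For bounded $\sigma/b$, Theorem 3.2 gives a polynomial procedure when $r^2\log^3r=O(\log d)$. Part 1 rules out a polynomial statistical query procedure when $r/\log d\to\infty$. Part 2 separates the two tasks in the model: the index of a one-term link is found at a cost free of $K$, whereas efficient prediction needs $\tau^{-2}$ of order at least $K/\log K$.

## 4. MODELS WITH MULTIPLE INDICES

Dong and Tu (2024) list multiple indices among the directions for further work. Consider
$$y_t=g(\Theta'\mathbf x_t)+\epsilon_t, \tag{4.1}$$
where $\Theta$ is $d\times m$ with orthonormal columns and $m$ is known. Now let $[a-b,a+b]$ be the range of $g$ on the ball $\|\mathbf z\|\le5\sqrt m$.

**Assumption 4.1.** The link is a nonconstant linear combination of products $h_{k_1}(z_1)\cdots h_{k_m}(z_m)$ with $k_j\in I_j$, where $0\in I_j$ and $|I_j|\le r$ for each $j$.

**Assumption 4.2.** There is $\alpha\in(0,1]$ such that $E|g(\boldsymbol\zeta+\xi\mathbf v)-g(\boldsymbol\zeta)|\ge\alpha b$ for every unit $\mathbf v\in\mathbb R^m$. Here $\boldsymbol\zeta$ and $\xi$ are independent and uniform on the unit ball and on $[0,1]$, respectively.

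Assumption 4.1 covers every combination of $r-1$ multivariate Hermite polynomials, and every polynomial of degree less than $r$. Assumption 4.2 holds for some $\alpha$ exactly when there is no direction along which $g$ is constant. It plays the role of the gradient condition in Chen and Meka (2020), but uses differences because gradients grow with the degree.

We find the directions one at a time, following the trimming idea of Chen and Meka (2020). Let $\psi(v)=\min\{1,(4-v)_+\}$. For an orthogonal projection $P$, define
$$\mathbf N(u,P)=(I_d-P)\,E[1\{y\le u\}\psi(\|P\mathbf x\|)(\mathbf x\mathbf x'-I_d)]\,(I_d-P).$$
Take $m$ disjoint subsamples of size $\lfloor n/m\rfloor$ and set $\widehat P_0=0$. At step $j$, maximize over $u$ the norm of the sample version of $\mathbf N(u,\widehat P_{j-1})$ on the $j$th subsample. Take a leading eigenvector $\widehat{\mathbf v}_j$ of the resulting matrix, orthogonal to the range of $\widehat P_{j-1}$. Then put $\widehat P_j=\widehat P_{j-1}+\widehat{\mathbf v}_j\widehat{\mathbf v}_j'$.

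**THEOREM 4.1.** *Under Assumptions 3.1, 4.1, and 4.2, for $n\ge d$,*
$$E\|\widehat P_m-\Theta\Theta'\|_F\le(2+\sigma/b)^{(2mr/\alpha)^{Cm}}\sqrt{d/n}.$$

Unlike the full algorithm of Chen and Meka (2020), this procedure estimates the index space only. Theorem 3.5 shows that an efficient statistical query procedure cannot also recover the regression function at a degree-free cost.

## 5. CONCLUSION

With Gaussian regressors and independent errors, sparsity in the Hermite dictionary is enough for index estimation and variable selection, whatever the active degrees. It is not enough for prediction by efficient statistical query algorithms.

Three questions remain. For bounded $\sigma/b$, the exponent in our upper bound has order $r^2\log^3r$, while that in the lower bound has order $r$. The estimators are not claimed to be semiparametrically efficient, and the worst-case constants are too large to guide practice. Finally, Theorem 3.1 involves no distribution for the regressors, so it may be useful for designs where (2.3) fails.

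## APPENDIX

Part A gives auxiliary lemmas. Part B proves Theorem 3.1 and two growth results. Part C proves the statistical theorems.

### A. Auxiliary Lemmas

We use the following classical inequalities (see Borwein and Erdélyi, 1995). Let $p$ be a polynomial of degree at most $N$, with supremum norm $\|p\|_\infty$ on $[-R,R]$. On that interval, Bernstein's and Markov's inequalities state that
$$|p'(z)|\le \frac{N\|p\|_\infty}{\sqrt{R^2-z^2}},\qquad |p'(z)|\le \frac{N^2\|p\|_\infty}{R}.$$
The second implies that $\|p\|_\infty$ is at most $CN^2$ times the mean of $|p|$. We also use Bernstein's inequality $\|\Psi'\|_\infty\le\Omega\|\Psi\|_\infty$ for the Fourier transform $\Psi$ of a finite complex measure on $[-\Omega,\Omega]$.

**LEMMA A.1** (Turán–Nazarov inequality; Nazarov, 1994). *Let $F(v)=\sum_{j=1}^Nf_je^{i\omega_jv}$ with real $\omega_j$. If $E$ is a subset of positive measure of an interval $B$, then $\sup_B|F|\le(C|B|/|E|)^{N-1}\sup_E|F|$.*

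For $0<\ell\le1$, apply the lemma to the subset of $[-\ell,\ell]$ where $|F|$ is at most twice its mean. This gives
$$|F(v)|\le\{C(1+|v|)/\ell\}^N\,\frac1{2\ell}\int_{-\ell}^{\ell}|F|. \tag{A.1}$$

Put $\phi_k(z)=h_k(z)e^{-z^2/4}$ and $\omega_k=\sqrt{k+1/2}$. Then
$$h_k''-zh_k'+kh_k=0,\qquad \phi_k''+(\omega_k^2-z^2/4)\phi_k=0. \tag{A.2}$$
For $g=\sum_{k\in I}c_kh_k$, let $U(z)=g(z)e^{-z^2/4}$ and $\Lambda=\{\pm\omega_k:k\in I\}$. Define the *companion* of $g$ at $z_0$ by
$$F(v)=\sum_{\omega\in\Lambda}f_\omega e^{i\omega v},\qquad f_{\pm\omega_k}=\frac{c_k}2\Big\{\phi_k(z_0)\mp\frac{i\phi_k'(z_0)}{\omega_k}\Big\},$$
and write $\|F\|_*^2=\int|F(v)|^2e^{-2|v|}dv$.

**LEMMA A.2.** *Let $|I|\le r$, where $I$ need not contain $0$.*

*(1) The companion satisfies*
$$|F(v)|\le\{C(1+|v|)(1+|z_0|)\}^{2r}e^{-z_0^2/4}M_g(z_0),$$
$$\|F\|_*\le\{Cr(1+|z_0|)\}^{2r}e^{-z_0^2/4}M_g(z_0).$$

*(2) If $\omega_k\ge\Omega\ge4\sqrt r$ for all $k\in I$, then for $|z|\le|z_0|$,*
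$$|U(z)|\le C^r\exp(2|z_0|+|z_0|^3/\Omega)\,\|F\|_*.$$

*(3) For all $z$, $|g(z)|\le\{C(1+|z|)\}^{2r}e^{z^2}M_g(0)$. If $g$ has degree at most $K$, with $K\ge1$, then also*
$$|g'(z)|\le\sqrt K\{Cr(1+|z|)\}^{4r}e^{z^2}M_g(0).$$

**Proof.** We use the classical transmutation operator (Marchenko, 1986, Chapter 1) and derive the bounds needed. Let $q(v)=(z_0+v)^2/4$. Let $e(v,\omega)$ solve $e''+(\omega^2-q)e=0$ with $e(0,\omega)=1$ and $e'(0,\omega)=i\omega$. Comparing initial values in (A.2) gives $U(z_0+v)=\sum_\omega f_\omega e(v,\omega)$. Moreover,
$$e(v,\omega)=e^{i\omega v}+\int_0^v\frac{\sin\omega(v-w)}{\omega}\,q(w)e(w,\omega)\,dw. \tag{A.3}$$

Suppose that $q\le Q$ between $0$ and $v$. Iterate (A.3), using $\omega^{-1}\sin\omega v=\frac12\int_{-v}^ve^{i\omega w}dw$. For $j\ge1$, the $j$th term is the Fourier transform of a density on $[-|v|,|v|]$ that does not depend on $\omega$. By induction, this density has $L^1$ norm at most $(Qv^2)^j/(2j)!$ and supremum at most $\frac12Q|v|(Qv^2)^{j-1}/(2j-2)!$. Summing over $j$ and then over $\omega$ yields
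$$U(z_0+v)=F(v)+\int_{-|v|}^{|v|}\mathcal K(v,w)F(w)\,dw, \tag{A.4}$$
where
$$\int|\mathcal K(v,w)|\,dw\le\cosh(\sqrt Qv)-1,\qquad|\mathcal K(v,w)|\le\tfrac12Q|v|\cosh(\sqrt Qv).$$

(1) Take $\ell=1/(1+|z_0|)$ and $Q=1/(4\ell^2)$. The integral operator in (A.4) has norm at most $Q\ell^2\cosh(1/2)<1/2$ on $L^1[-\ell,\ell]$. Also $e^{-(z_0+v)^2/4}\le2e^{-z_0^2/4}$ for $|v|\le\ell$. So the mean of $|F|$ on $[-\ell,\ell]$ is at most $4e^{-z_0^2/4}M_g(z_0)$. Now (A.1) gives the first bound, and integration gives the second.

(2) Let $\mathcal E$ be the span of the functions $e^{i\omega\cdot}$, $\omega\in\Lambda$, with norm $\|\cdot\|_*$. Its dimension is at most $2r$. By (A.1),
$$|G(0)|\le C^r\|G\|_*,\qquad G\in\mathcal E. \tag{A.5}$$
The operator $AG=-iG'$ acts on $\mathcal E$ and has spectrum $\Lambda$. Integration by parts gives $|\operatorname{Im}\langle AG,G\rangle_*|\le\|G\|_*^2$, so $\|A-A^*\|\le2$.

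In an orthonormal Schur basis, $A=A_0+A_1$, where $A_0$ is real diagonal with entries $\Lambda$ and $A_1$ is strictly upper triangular. Since $A-A^*=A_1-A_1^*$,
$$\|A_1\|^2\le\|A_1\|_F^2=\tfrac12\|A-A^*\|_F^2\le4r. \tag{A.6}$$
Under the hypothesis of (2), it follows that $\|A^{-1}\|\le2/\Omega$. Furthermore, $e^{ivA}$ is translation by $v$ and has norm at most $e^{|v|}$.

Define $V(v)=\sum_\omega f_\omega e(v,\omega)e^{i\omega\cdot}\in\mathcal E$. By (A.3),
$$V(v)=e^{ivA}F+\int_0^vA^{-1}\sin\{(v-w)A\}\,q(w)V(w)\,dw.$$
Gronwall's inequality, applied to $e^{-|v|}\|V(v)\|_*$, gives
$$\|V(v)\|_*\le\exp(|v|+2Q|v|/\Omega)\|F\|_*.$$
Take $v=z-z_0$, so that $|v|\le2|z_0|$ and we may use $Q=z_0^2/4$. The value of $V(v)$ at the origin is $U(z)$, and (A.5) completes the proof of (2).

(3) Apply (A.4) and part (1) with $z_0=0$ and $Q=z^2/4$. This bounds $|U(z)|$ by $\cosh(z^2/2)\{C(1+|z|)\}^{2r}M_g(0)$, which proves the first claim.

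For the second, take the companion at $z_0=z$, so that $U'(z)=F'(0)$. By (A.5) and (A.6), which need no lower bound on the frequencies,
$$|U'(z)|\le C^r(\omega_K+2\sqrt r)\|F\|_*.$$
Now use part (1), bound $M_g(z)$ by the first claim, and note that $g'=e^{z^2/4}U'+zg/2$. □

**LEMMA A.3.** *For all $k\ge0$, $L>0$, and $|z|\le L/32$,*
$$|h_k(z)|\le2\big(2^{-k}+e^{-L^2/300}\big)\big(|h_k(L)|+|h_k'(L)|\big).$$

**Proof.** The zeros of $h_k$ are real and lie in $[-2\sqrt k,2\sqrt k]$. Indeed, they are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and entries at most $\sqrt k$. If $k\le L^2/64$, factorization therefore gives
$$|h_k(z)/h_k(L)|\le\Big(\frac{L/32+L/4}{3L/4}\Big)^k\le2^{-k}.$$

Otherwise put $z_1=L/8<\sqrt k$ and use Sonin's method (Szegő, 1975). Define
$$S_1=\phi_k^2+\frac{\phi_k'^2}{\omega_k^2-z^2/4},\qquad S_2=h_k^2+\frac{h_k'^2}{k}.$$
By (A.2), $S_1'=z\phi_k'^2/\{2(\omega_k^2-z^2/4)^2\}$ and $S_2'=2zh_k'^2/k$. So $S_1$ is nondecreasing on $[0,z_1]$ and $S_2$ is nondecreasing on $[0,\infty)$.

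Since $\phi_k'=(h_k'-zh_k/2)e^{-z^2/4}$ and $\omega_k^2-z_1^2/4\ge3k/4$, we have $S_1(z_1)\le3e^{-z_1^2/2}S_2(z_1)$. Using parity, for $|z|\le L/32$ we obtain
$$h_k(z)^2\le3e^{(z^2-z_1^2)/2}S_2(L)\le3e^{-L^2/150}S_2(L).\qquad\square$$

The next lemma shows that a signal in the tails survives any independent noise.

**LEMMA A.4.** *Let $\epsilon$ be independent of $(X,W)$, with $P(|\epsilon|>\sigma)\le1/8$. Suppose that $EW=0$, $E|W|\le w_0$, $W\ge0$ on $\{|X|>b\}$, and $E[W1\{|X|\ge2b\}]\ge p>0$. With $j=\lceil\log_3(2w_0/p)\rceil$,*
$$\lambda:=\sup_u|E[W1\{X+\epsilon\le u\}]|\ge\frac{cp}{j}\,(2+8j\sigma/b)^{-2j}.$$

**Proof.** Let $\chi(v)=1-(\sin v/v)^2$. Then $0\le\chi\le1$, $\chi'$ is integrable, and
$$\min(v^2,1)/4\le\chi(v)\le v^2/3.$$
Put $\omega=\min\{1/(2b),1/(8j\sigma)\}$, $G(v)=\chi(\omega v)^j$, and $\Psi(v)=E[WG(X+v)]$. We have $G(X)\le3^{-j}(\omega b)^{2j}$ on $\{|X|\le b\}$ and $G(X)\ge(\omega b)^{2j}$ on $\{|X|\ge2b\}$. Hence
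$$\Psi(0)\ge(\omega b)^{2j}(p-3^{-j}w_0)\ge(\omega b)^{2j}p/2. \tag{A.7}$$

Both $G$ and $\Psi$ are Fourier transforms of finite measures on $[-2j\omega,2j\omega]$. Bernstein's inequality gives $\|\Psi'\|_\infty\le\|\Psi\|_\infty/(4\sigma)$. Splitting according to whether $|\epsilon|\le\sigma$, we get
$$|\Psi(v)-E\Psi(v+\epsilon)|\le(1/4+2/8)\|\Psi\|_\infty.$$
Thus $\|\Psi\|_\infty\le2\sup_v|E[WG(X+\epsilon+v)]|$.

Finally, $G(v)=1-\int_v^\infty G'$ and $EW=0$. So the last supremum is at most $\lambda\int|G'|\le Cj\lambda$. Comparing with (A.7) proves the lemma. □

**LEMMA A.5.** *(1) Let $(\mathbf x_t,y_t)$ be independent and identically distributed with $\mathbf x_t\sim N(\mathbf 0,I_d)$. Put $\mathbf A_t=\mathbf x_t\mathbf x_t'-I_d$, and let $\psi_t\in[0,1]$ be a fixed function of $\mathbf x_t$. For any matrix norm $\|\cdot\|_\circ$,*
$$E\sup_u\Big\|\sum_t\big(1\{y_t\le u\}\psi_t\mathbf A_t-E[1\{y_t\le u\}\psi_t\mathbf A_t]\big)\Big\|_\circ\le8E\Big\|\sum_t\mathbf A_t\Big\|_\circ.$$

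*(2) Let $\mathbf N(u)$ be symmetric matrices with ranges in a subspace $\mathcal V$, and with $\sup_u\|\mathbf N(u)\|\ge\lambda>0$. Let $\widehat{\mathbf N}(u)$ be symmetric, with $\sup_u\|\widehat{\mathbf N}(u)-\mathbf N(u)\|\le\Delta$. If $\hat u$ maximizes $\|\widehat{\mathbf N}(u)\|$ and $\widehat{\mathbf v}$ is a leading eigenvector of $\widehat{\mathbf N}(\hat u)$, then $\|(I_d-P_{\mathcal V})\widehat{\mathbf v}\|\le2\Delta/\lambda$.*

**Proof.** (1) The tools are standard (Ledoux and Talagrand, 1991). Symmetrization by independent signs costs a factor 2. Given the data, ordering the $y_t$ bounds the supremum by a maximum of partial sums, which Lévy's inequality removes at a factor 2. The contraction principle removes the weights $\psi_t$. Removing the signs costs a last factor 2, because $E\mathbf A_t=0$.

(2) We may assume that $\Delta\le\lambda/2$. The eigenvalue $\hat\mu$ of $\widehat{\mathbf v}$ then satisfies $|\hat\mu|\ge\lambda/2$. The claim follows from
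$$\hat\mu(I_d-P_{\mathcal V})\widehat{\mathbf v}=(I_d-P_{\mathcal V})\{\widehat{\mathbf N}(\hat u)-\mathbf N(\hat u)\}\widehat{\mathbf v}.\qquad\square$$

We combine part (1) with two standard bounds (Vershynin, 2018). The expected operator norm of $n^{-1}\sum_t\mathbf A_t$ is at most $C(\sqrt{d/n}+d/n)$. Its expected largest absolute entry is at most $C\sqrt{\log(2d)/n}$ when $\log d\le n$.

### B. Approximation and Growth of Sparse Hermite Series

**Proof of Theorem 3.1.** By reflection we may take $z_0=L$. Write $M=M_g(L)$, and let $F$ be the companion of $g$ at $L$. Since $2\le r\le L$, factors of the form $(CrL)^{Cr}$ can be written as $L^{Cr}$.

First let $k\in I$ with $k\le256L^2$. Every other $\omega\in\Lambda$ satisfies $|\omega-\omega_k|\ge c/L$. For such an $\omega$, put $v_\omega=\pi/(\omega_k-\omega)$ and consider the operator
$$G\mapsto\tfrac12\{G(\cdot)-e^{-i\omega v_\omega}G(\cdot+v_\omega)\}.$$
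It annihilates $e^{i\omega\cdot}$ and fixes $e^{i\omega_k\cdot}$. Apply all these operators to $F$ and evaluate at the origin. The total shift is at most $CrL$, so Lemma A.2(1) gives
$$|f_{\pm\omega_k}|\le\sup_{|v|\le CrL}|F(v)|\le L^{Cr}e^{-L^2/4}M. \tag{B.1}$$
Consequently, $|c_k|(|h_k(L)|+|h_k'(L)|)\le L^{Cr}M$. By Lemma A.3,
$$\sup_{|z|\le L/32}|c_kh_k(z)|\le L^{Cr}\big(2^{-k}+e^{-L^2/300}\big)M. \tag{B.2}$$

The terms with $k>256L^2$ may nearly cancel one another, so we treat their sum $g^+$ as a whole. Its companion $F^+$ is $F$ minus the exponentials bounded in (B.1). Hence $\|F^+\|_*\le L^{Cr}e^{-L^2/4}M$. Apply Lemma A.2(2) to $g^+$ with $\Omega=16L$. For $|z|\le L/2$, this gives
$$|g^+(z)|\le L^{Cr}\exp\Big(\frac{L^2}{16}+2L+\frac{L^2}{16}-\frac{L^2}4\Big)M\le L^{Cr}e^{-L^2/16}M. \tag{B.3}$$

Add (B.3) to the at most $r$ bounds (B.2) with $k\ge D$. Since $e^{-L^2/300}\le2^{-D}$, this proves (3.1). □

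**PROPOSITION B.1.** *Under Assumption 3.2, $P(|g(Z)-a|\ge2b)\ge\exp(-Cr^2\log^2r)$.*

**Proof.** Normalize so that $a=0$ and $b=1$. Let $L=C_2r\log r$, and let $D$ be the smallest integer for which the factor $L^{Cr}2^{-D}$ in (3.1) is at most $1/16$. Then $D\le Cr\log L$. Choose the absolute constant $C_2$ so large that $L\ge\max(r,1000D)$ for all $r\ge2$. Theorem 3.1 then applies.

Suppose first that $M_g(L)\ge4$. By Lemma A.2(3), $|g|\le e^{CL^2}$ on $[-L-1,L+1]$. Therefore $|g|\ge2$ on at least a fraction $2e^{-CL^2}$ of the interval that defines $M_g(L)$.

Suppose instead that $M_g(L)<4$, and put $R=L/32$. Then $|g-g_D|\le1/4$ on $[-R,R]$. The range of $g_D$ on $[-2,2]$ has length at least $3/2$, so $|g_D'|\ge3/8$ at some point there. Bernstein's inequality gives
$$\sup_{[-R,R]}|g_D|\ge\frac{3R}{16D}\ge5.$$
By Markov's inequality, $|g_D|\ge5/2$ on a subinterval of $[-R,R]$ of length $R/(2D^2)$. On that subinterval $|g|\ge2$.

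In either case, $\{|g|\ge2\}\cap[-L-1,L+1]$ has Lebesgue measure at least $e^{-CL^2}$. The normal density on this set is also at least $e^{-CL^2}$. □

With several indices, growth is needed along every direction. The restriction of a sparse series to a line need not be sparse, so a further argument is required.

**PROPOSITION B.2.** *Let Assumptions 4.1 and 4.2 hold, and let $\mathbf v\in\mathbb R^m$ be a unit vector. The set of points within distance $3$ of the line $\mathbb R\mathbf v$ at which $|g-a|\ge2b$ has standard Gaussian measure at least $\exp\{-(2mr/\alpha)^{Cm}\}$.*

**Proof.** Normalize so that $a=0$ and $b=1$. Put $\eta=\alpha/20$ and $L=(2mr/\alpha)^{C_3}$, where $C_3$ is a large absolute constant.

*Step 1: separating large and small coordinates.* For the $m+1$ values $T=(L\sqrt m)^l$, $l=1,\dots,m+1$, the intervals $(1/(T\sqrt m),L/T)$ are disjoint. One of them contains none of the numbers $|v_j|$. Fix the corresponding $T$, which is at most $L^{4m}$.

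Let $S=\{j:T|v_j|\ge L\}$. This set is nonempty because $\max_j|v_j|\ge m^{-1/2}$. Put $\mathbf w=T\mathbf v_S$ and $\mathbf e=\mathbf w/\|\mathbf w\|$. Then $\|\mathbf w\|\ge L$ and $\|\mathbf w-T\mathbf v\|\le1$. In particular, the segment $[-\mathbf w,\mathbf w]$ lies within distance 1 of $\mathbb R\mathbf v$.

*Step 2: truncation.* Let $\Pi g$ keep the terms of $g$ with $k_j<D$ for all $j\in S$. Let $B$ be the product over $j\in S$ of the intervals with center $w_j$ and radius $1/(1+|w_j|)$. Let $M(\mathbf z)$ be the mean of $|g|$ as the coordinates in $S$ range over $B$ and the others equal those of $\mathbf z$.

Let $D\le L^2/300$, $f\in\mathcal G_r$, $j\in S$, and $|z|\le L/32$. By Theorem 3.1, used with $D$ and with $0$,
$$|f(z)|+|f_D(z)|\le T^{Cr}M_f(w_j),\qquad|f(z)-f_D(z)|\le T^{Cr}2^{-D}M_f(w_j).$$
Write $g-\Pi g$ as a telescoping sum over $j\in S$, and apply these bounds one variable at a time. Whenever $\max_{j\in S}|z_j|\le L/32$, this gives
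$$|g(\mathbf z)-\Pi g(\mathbf z)|\le mT^{Cmr}2^{-D}M(\mathbf z)\le\eta M(\mathbf z), \tag{B.4}$$
for a suitable $D\le Cm^2r\log L$. For large $C_3$, this $D$ satisfies $D\le L^2/300$.

*Step 3: variation along $\mathbf e$.* Fix $\boldsymbol\zeta$ in the unit ball. The polynomial $p(u)=\Pi g(\boldsymbol\zeta+u\mathbf e)$ has degree at most $mD$. Let $\operatorname{avg}$ denote the mean over $|u|\le L/64$. By Markov's inequality and its consequence, for large $C_3$,
$$\sup_{|u|\le L/64}|p'(u)|\le C(mD)^4L^{-1}\operatorname{avg}|p|\le\eta\operatorname{avg}|p|.$$
The vector $\mathbf e$ is supported on $S$, so $M$ is constant along this line. By (B.4), for $\xi\in[0,1]$,
$$|g(\boldsymbol\zeta+\xi\mathbf e)-g(\boldsymbol\zeta)|\le3\eta M(\boldsymbol\zeta)+\eta\operatorname{avg}|g(\boldsymbol\zeta+u\mathbf e)|.$$
Take expectations and use Assumption 4.2 in the direction $\mathbf e$. We obtain
$$20\le3E|g(\mathbf Z_1)|+E|g(\mathbf Z_2)|.$$
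Here $\mathbf Z_1$ is $\boldsymbol\zeta$ with its coordinates in $S$ replaced by an independent uniform point of $B$. The point $\mathbf Z_2$ is $\boldsymbol\zeta+u\mathbf e$ with an independent uniform $u\in[-L/64,L/64]$. At least one of the two expectations is 5 or more.

*Step 4: from mean to measure.* Both random points lie within distance 3 of $\mathbb R\mathbf v$ and in the ball of radius $R=T+3$. Their Lebesgue densities are at most $(CmR)^m\le e^{CR^2}$. Applying Lemma A.2(3) in each variable, with $|g|\le1$ on $[-1,1]^m$, gives $|g|\le e^{CR^2}$ on that ball.

Hence the part of the required set inside the ball has Lebesgue measure at least $e^{-CR^2}$. The same bound, with a larger $C$, holds for its Gaussian measure. Since $R\le L^{5m}$, the claim follows. □

### C. Proofs of the Main Results

**Proof of Theorem 3.2.** Apply Lemma A.4 with $X=g(z)-a$, $W=z^2-1$, and $w_0=2$. If $|X|>b$, then $|z|>2$ and $W>3$. By Proposition B.1 we may take $p=\exp(-Cr^2\log^2r)$, so that $j\le Cr^2\log^2r$. Since $2+8j\sigma/b\le(r+\sigma/b)^C$, we get $\lambda_*\ge1/\Gamma$.

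The risk bound is trivial for $d>n$. For $d\le n$, Lemma A.5(1) gives $E\sup_u\|\widehat{\mathbf S}(u)-\mathbf S(u)\|\le C\sqrt{d/n}$. Now use (2.3), Lemma A.5(2), and the inequality $\operatorname{dist}(\widetilde{\boldsymbol\theta},\boldsymbol\theta_0)\le\sqrt2\|(I_d-\boldsymbol\theta_0\boldsymbol\theta_0')\widetilde{\boldsymbol\theta}\|$. □

**Proof of Theorem 3.3.** By Lemma A.5(1), the largest absolute entry of $\widehat{\mathbf S}_1(u)-\mathbf S(u)$ is $O_P(\kappa_n)=o_P(\lambda_*/s)$, uniformly in $u$. Also $\|\boldsymbol\theta_0\|_\infty^2\ge1/s$. So with probability tending to one, $|\lambda(\hat u)|\theta_{0\hat\jmath}^2\ge\lambda_*\|\boldsymbol\theta_0\|_\infty^2/2$. This implies
$$|\lambda(\hat u)|\ge\frac{\lambda_*}2,\qquad|\lambda(\hat u)\,\mathbf v_1'\boldsymbol\theta_0|\ge\frac{\lambda_*}{2\sqrt s}. \tag{C.1}$$

For $l=2,3,4$, put $\mu_l=\lambda(\hat u)\,\mathbf v_{l-1}'\boldsymbol\theta_0$. Given the earlier subsamples, $\widehat{\mathbf S}_l(\hat u)\mathbf v_{l-1}$ is an average of independent vectors with mean $\mu_l\boldsymbol\theta_0$. Their entries have subexponential norms at most $C$. By the Bernstein tail bound and a union bound, all entries of the average lie within $\kappa_n/2$ of their means with probability tending to one.

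On this event, for $l=2,3$, thresholding removes every entry outside $J$. It leaves an error of at most $3\kappa_n/2$ in each entry of $J$. Therefore
$$\operatorname{dist}(\mathbf v_l,\boldsymbol\theta_0)\le3\kappa_n\sqrt s/|\mu_l|.$$
For $l=2$, (C.1) shows that this is at most $6\Gamma\kappa_ns=o(1)$. Hence $|\mu_3|\ge\lambda_*/4$ for large $n$, which gives part 1. An entry is retained in $\mathbf v_3$ whenever $|\mu_3\theta_{0j}|>3\kappa_n/2$, which gives part 2.

For part 3, condition on the first three subsamples, on the events just described. Then $\widehat J=J$, $|\mu_4|\ge\lambda_*/4$, and $\mathbf w=\mu_4\boldsymbol\theta_0+\mathbf e$ with $E\mathbf e=\mathbf 0$ and $E\|\mathbf e\|^2\le Cs/n$. Put $\boldsymbol\gamma_\perp=(I_d-\boldsymbol\theta_0\boldsymbol\theta_0')\boldsymbol\gamma$. Expanding the normalization gives
$$\boldsymbol\gamma'(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\boldsymbol\gamma_\perp'\mathbf e/\mu_4+O_P(s/n).$$
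The remainder is $o_P(n^{-1/2})$ because $s^2=o(n)$.

The variable $\boldsymbol\gamma_\perp'\mathbf e$ is the average of $n_1$ independent centered variables
$$1\{y_t\le\hat u\}\{(\boldsymbol\gamma_\perp'\mathbf x_t)(\mathbf v_3'\mathbf x_t)-\boldsymbol\gamma_\perp'\mathbf v_3\}.$$
These have bounded fourth moments and variance $\|\boldsymbol\gamma_\perp\|^2E[1\{y\le\hat u\}z^2]+o(1)$. By the Cauchy–Schwarz inequality, $P(y\le\hat u)\ge\lambda(\hat u)^2/2$. Since $z$ has a bounded density, the variance stays away from zero, and Lyapunov's theorem applies.

Finally, $\|\mathbf w\|-|\mu_4|=o_P(1)$ and $\widehat{\boldsymbol\theta}$ is consistent. Together with Chebyshev's inequality, this shows that
$$\widehat\sigma_n^2=\|\boldsymbol\gamma_\perp\|^2E[1\{y\le\hat u\}z^2]/\mu_4^2+o_P(1).\qquad\square$$

**Proof of Theorem 3.4.** Condition on the first half of the sample, and put $\delta=\operatorname{dist}(\widetilde{\boldsymbol\theta},\boldsymbol\theta_0)$. Reflecting $(g,\boldsymbol\theta_0)$ if needed, we may assume $\rho:=\widetilde{\boldsymbol\theta}'\boldsymbol\theta_0\ge0$. By Theorem 3.2, $\delta\le C\Gamma\eta^{-1}\sqrt{d/n}$ outside an event of probability $\eta/4$. For large $C_*$, this bound is at most $1/4$. Choose $B$ with $P(|Z|>B-1)\le\eta/4$.

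Condition also on the fitted indices $u_t=\mathbf x_t'\widetilde{\boldsymbol\theta}$ of the second half, and on the fitted index $u$ of the new point, with $|u|\le B-1$. The true indices are $z_t=\rho u_t+\sqrt{1-\rho^2}Z_t$, with standard normal $Z_t$. If $u_t$ lies in the cell of $u$, then
$$|z_t-u|\le n^{-1/2}+B\delta^2+\delta|Z_t|,\qquad|z_t|\le B+|Z_t|/4.$$
Apply Lemma A.2(3) to $g-a$. The conditional mean of $|g(z_t)-g(u)|/b$ is at most $C_{r,B}\sqrt K(\delta+n^{-1/2})$. The same bound holds for the new point.

Outside an event of probability $\eta/4$, the cell holds at least $c_B\sqrt n$ observations, provided $C_*$ is large. The average of their errors then has absolute mean at most $\sigma(c_B\sqrt n)^{-1/2}$. For $n\ge C_*dK$ and large $C_*$, these contributions to the loss total at most $\eta/4$. □

**Proof of Theorem 3.5.** We reduce both claims to periodic links. The counting argument for those follows Song et al. (2017) and Feldman et al. (2017).

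Write $\mathbf x=(x_1,\bar{\mathbf x}')'$. Choose a set $\mathcal V$ of at least $e^{cd}$ unit vectors in $\mathbb R^{d-1}$ with $\|\mathbf v\pm\mathbf w\|\ge1$ for distinct members. Let $A(x_1)\ge0$ satisfy $EA(x_1)\le2$, let $\vartheta(x_1)$ be a phase, and let $\Omega>0$. For $\mathbf v\in\mathcal V$, define
$$f_{\mathbf v}(\mathbf x)=A(x_1)\cos\{\vartheta(x_1)+\Omega\mathbf v'\bar{\mathbf x}\}.$$
Let $E_{\mathbf v}$ refer to the model $y=f_{\mathbf v}(\mathbf x)+\epsilon$. Let $E_0$ refer to the same model with $\Omega\mathbf v'\bar{\mathbf x}$ replaced by an independent uniform phase.

For a query $q$, the function $\varphi\mapsto E_\epsilon q(\mathbf x,A\cos(\vartheta+\varphi)+\epsilon)$ is Lipschitz with constant $A(x_1)$. Its Fourier coefficients therefore satisfy $\sum_jj^2|q_j(\mathbf x)|^2\le A(x_1)^2$, and
$$E_{\mathbf v}q-E_0q=\sum_{j\ne0}E[q_j(\mathbf x)e^{ij\Omega\mathbf v'\bar{\mathbf x}}].$$
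For $j\neq0$, the average of $e^{ij\Omega\mathbf v'\bar{\mathbf x}}$ over any $N$ members of $\mathcal V$ has squared $L^2$ norm at most $N^{-1}+e^{-\Omega^2/2}$. Apply the Cauchy–Schwarz inequality given $x_1$, first in $\bar{\mathbf x}$ and then in $j$. It shows that the average of $E_{\mathbf v}q-E_0q$ over these members has modulus at most $4(N^{-1}+e^{-\Omega^2/2})^{1/2}$.

Now suppose that a link $g$ and indices $\boldsymbol\theta_{\mathbf v}$ satisfy
$$e^{-\Omega^2/2}\le\tau^2/128,\qquad E|g(\mathbf x'\boldsymbol\theta_{\mathbf v})-f_{\mathbf v}(\mathbf x)|\le\tau/2. \tag{C.2}$$
Treating the two signs separately, the first condition shows that $|E_{\mathbf v}q-E_0q|>\tau/2$ for at most $256/\tau^2$ members. The map $w\mapsto E_\epsilon q(\mathbf x,w+\epsilon)$ is 1-Lipschitz. So the second condition makes $E_0q$ an admissible answer in model (2.1) for all other members.

Draw $\mathbf v$ uniformly from $\mathcal V$, and answer $E_0q$ whenever this is admissible. After $N_q$ queries, the output agrees with one that is independent of $\mathbf v$, except with probability $256N_q/(\tau^2|\mathcal V|)$. If each output succeeds for at most one $\mathbf v$, then
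$$2/3\le(256N_q/\tau^2+1)/|\mathcal V|,$$
which gives the stated bound. It remains to verify (C.2) and this uniqueness in the two cases.

(1) Take $A=1$, $\vartheta=0$, $\Omega=\sqrt r/e^2$, and $\boldsymbol\theta_{\mathbf v}=(0,\mathbf v')'$. Let $g\in\mathcal G_r$ be the Taylor polynomial of $\cos\Omega z$ of order $r-1$. Its error is at most $|\Omega z|^r/r!$. Thus $b\ge1/2$ for large $r$, and
$$E|g(Z)-\cos\Omega Z|\le(e\Omega/\sqrt r)^r=e^{-r}.$$
So (C.2) holds for $\tau\ge e^{-cr}$. No unit vector is within distance less than $1/2$ of two of the indices.

(2) Put $\omega=\omega_K$ and $U=\phi_K/h_K(0)$, so that $U(0)=1$ and $U'(0)=0$. By (A.2), $U'^2+(\omega^2-z^2/4)U^2$ is nonincreasing in $|z|$. Hence $U^2\le4/3$ for $|z|\le\omega$. For $|z|>\omega$, use the uniform bound $|\phi_K|\le C$ (Szegő, 1975) and $h_K(0)^2=2^{-K}\binom K{K/2}\ge cK^{-1/2}$. Together these give $|U(z)|\le C(1+|z|)$ for all $z$. The real part of (A.3), with $z_0=0$, then yields
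$$|g(z)-e^{z^2/4}\cos\omega z|\le C(1+|z|)^4e^{z^2/4}/\omega. \tag{C.3}$$
In particular, $1\le b\le3$ for large $K$.

Take $\Omega=2\sqrt{\log K}$, $\delta=\Omega/\omega$, and $\boldsymbol\theta_{\mathbf v}=(\sqrt{1-\delta^2},\delta\mathbf v')'$. Let $A=e^{x_1^2/4}$ and $\vartheta=\omega\sqrt{1-\delta^2}\,x_1$. Then $EA=\sqrt2$ and $f_{\mathbf v}=A\cos\omega z$, where $z=\mathbf x'\boldsymbol\theta_{\mathbf v}$. Differentiating along the arc from the first coordinate vector to $\boldsymbol\theta_{\mathbf v}$ shows that $E|e^{z^2/4}-e^{x_1^2/4}|\le C\delta$. Together with (C.3), this proves (C.2).

For distinct $\mathbf v,\mathbf w\in\mathcal V$, the difference of the two cosines has second moment $1+O(e^{-\Omega^2/2})$. Also $A\ge1$, and $\min(1,|u|)\ge u^2/4$ for $|u|\le2$. For large $K$, it follows that
$$E\min\{1,|g(\mathbf x'\boldsymbol\theta_{\mathbf v})-g(\mathbf x'\boldsymbol\theta_{\mathbf w})|\}\ge1/5.$$
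Since $b\le3$, the triangle inequality shows that no predictor has loss below $1/30$ for both. □

**Proof of Theorem 4.1.** Let $\mathcal U$ be the column space of $\Theta$. Let $P$ project onto a proper subspace of $\mathcal U$, and let $\mathcal V$ be the orthogonal complement of that subspace in $\mathcal U$. As in (2.3), $\mathbf N(u,P)$ has range in $\mathcal V$. Its trace is $E[1\{y\le u\}W]$, where
$$W=\psi(\|P\mathbf x\|)\,(\|P_{\mathcal V}\mathbf x\|^2-\dim\mathcal V).$$
We have $E|W|\le2m$, and $EW=0$ by independence.

Put $X=g(\Theta'\mathbf x)-a$. If $|X|>b$ and $\|P\mathbf x\|<4$, then $\|P_{\mathcal V}\mathbf x\|^2>25m-16\ge9m$. Thus $W\ge0$ on $\{|X|>b\}$, and $W\ge1$ if in addition $\|P\mathbf x\|\le3$. Apply Proposition B.2 in a direction of $\Theta'\mathcal V$, and then Lemma A.4. Bounding the trace by $m$ times the operator norm, we obtain
$$\sup_u\|\mathbf N(u,P)\|\ge\lambda_m:=(2+\sigma/b)^{-(2mr/\alpha)^{Cm}}. \tag{C.4}$$

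Since $\psi$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives, for any two orthogonal projections,
$$\|\mathbf N(u,P)-\mathbf N(u,\widetilde P)\|\le5\|P-\widetilde P\|_F.$$

We now construct projections $P_j$ of rank $j$ with ranges in $\mathcal U$, starting from $P_0=0$. Write $e_j=\|\widehat P_j-P_j\|_F$. Let $\Delta_j$ be the supremum over $u$ of the operator distance between the sample matrix of step $j$ and $\mathbf N(u,P_{j-1})$. Lemma A.5(1), applied conditionally on the earlier subsamples, gives
$$E\Delta_j\le Cm\sqrt{d/n}+5Ee_{j-1}.$$

Let $\mathcal V$ correspond to $P_{j-1}$, let $\mathbf v_j$ be a unit vector in $\mathcal V$ nearest to $\widehat{\mathbf v}_j$, and put $P_j=P_{j-1}+\mathbf v_j\mathbf v_j'$. By (C.4) and Lemma A.5(2),
$$\|\widehat{\mathbf v}_j\widehat{\mathbf v}_j'-\mathbf v_j\mathbf v_j'\|_F=\sqrt2\,\|(I_d-P_{\mathcal V})\widehat{\mathbf v}_j\|\le3\Delta_j/\lambda_m.$$
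Therefore $Ee_j\le(C/\lambda_m)(Ee_{j-1}+m\sqrt{d/n})$. Iterating gives $Ee_m\le m^2(C/\lambda_m)^m\sqrt{d/n}$, which has the stated form after enlarging $C$. □
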